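# A Short Convergence Proof for Byzantine-Robust Distributed Learning with Compressed Communication and Double Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training has to tolerate workers that misbehave while keeping messages short. The Byz-DM21 method of Li, Liu and Yi (2026) meets both needs with two momentum stages, error feedback and robust aggregation. Their main theorem shows convergence on smooth non-convex problems, and its proof derives four error recursions and substitutes them into one another. We give a short, self-contained proof that needs no momentum-error recursion and no Lyapunov function. The two momentum stages form a single moving average. In a norm on whole trajectories, the lag of this average is bounded by the triangle inequality and its noise by orthogonality. The resulting theorem implies the original one term by term, admits larger step sizes, and has a leading noise term that decreases with the number of honest workers. We also show by example that the companion bound for the variance-reduced method does not hold as stated.

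## 1 Introduction

Large models are commonly trained by many workers that report to one server. Some of these workers may be faulty or hostile, and are then called *Byzantine*. The server can limit their influence with a robust aggregation rule (Allouah et al., 2023). The error of such a rule grows with the spread of the honest messages, so workers use momentum to suppress their sampling noise (Karimireddy et al., 2021).

A second concern is the cost of communication. Biased compressors such as Top-$k$ shorten the messages, and the EF21 mechanism keeps their bias under control (Richtárik et al., 2021). Fatkhullin et al. (2023) combined EF21 with single and double momentum to handle stochastic gradients with small batches.

Liu et al. (2024) addressed both concerns with single momentum, and Li et al. (2026) did so with double momentum in Byz-DM21. The main result of the latter paper is its Theorem 3.1, and we know of no proof other than the original. That proof follows four errors from round to round: the compression error, the gap between the two momenta, the local error of the first momentum, and its average over workers. The recursion for the compression error has to be expanded through both momentum updates.

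We show that this bookkeeping can be avoided. Our contributions are the following.

- **A short proof.** We eliminate the first momentum and write the second as a moving average of stochastic gradients. Three elementary sums over its weights replace the three momentum recursions. Compression is handled by one inequality that does not involve the momentum rule. The proof, in Appendices B, C.1 and C.2, assumes no result from the works above.
- **A stronger bound.** Theorem 3.1 has the same assumptions as the original and implies both of its assertions (Corollary 3.2). The only adjustment is a factor of two that appears in the original proof but is missing from its statement (Remark 3.3). Table 1 compares the two results.
- **A limit on variance reduction.** The variance-reduced bound of Li et al. (2026) fails on a one-dimensional quadratic (Proposition 4.1).

**Table 1.** Two analyses of Byz-DM21. Here $\eta$ is the momentum coefficient, $\kappa$ the robustness coefficient, $G$ the number of honest workers, $\sigma^2$ the gradient variance and $\zeta^2$ the heterogeneity.

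| Analysis | Error recursions | Noise term linear in $\eta$ | Accuracy |
|---|---|---|---|
| Li et al. (2026) | four | $(4/G+256\kappa+28)\,\eta\sigma^2$ | $32\kappa\zeta^2$ |
| This work | one | $(16/G+16\kappa)\,\eta\sigma^2$ | $8\kappa\zeta^2$ |

## 2 Preliminaries

There are $n$ workers, of which $B<n/2$ are Byzantine. These may observe everything computed so far and send arbitrary messages. The other $G=n-B$ workers form the honest set $\mathcal G$. The goal is to find a nearly stationary point of

$$
f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}f_i(x,\xi_i),\qquad x\in\mathbb R^d .
$$

**Assumption 2.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, each $\nabla f_i$ is $L_i$-Lipschitz, and $f^*=\inf f>-\infty$. We write $\widetilde L^2=G^{-1}\sum_{i\in\mathcal G}L_i^2$.

**Assumption 2.2 ($\zeta^2$-heterogeneity).** For every $x$, $G^{-1}\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

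**Assumption 2.3 (Bounded variance).** For every $x$ and $i\in\mathcal G$, the vector $\nabla f_i(x,\xi_i)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$. The honest samples of each round are independent of one another and of the past.

**Definition 2.4 ($(B,\kappa)$-robustness).** A rule $F$ is $(B,\kappa)$-robust if, for all $g_1,\dots,g_n\in\mathbb R^d$ and every index set $J$ of size $G$,

$$
\|F(g_1,\dots,g_n)-\bar g_J\|^2\le\frac\kappa G\sum_{i\in J}\|g_i-\bar g_J\|^2,\qquad \bar g_J=\frac1G\sum_{i\in J}g_i .
$$

**Definition 2.5 (Contractive compressors).** A possibly random map $\mathcal C$ is contractive with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for every $x$. Each call uses fresh randomness.

> **Algorithm 1: Byz-DM21 (Li et al., 2026)**
>
> **Input:** $x^{(0)}$, step size $\gamma>0$, momentum $\eta\in(0,1]$, a $(B,\kappa)$-robust rule $F$, an $\alpha$-contractive compressor $\mathcal C$, initial batch size $b\ge1$, horizon $T$.
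>
> **Initialization:** Each honest worker sets $v_i^{(0)}=u_i^{(0)}=g_i^{(0)}=s_i^{(0)}$, the mean of $b$ independent stochastic gradients at $x^{(0)}$. All workers send $g_i^{(0)}$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. The server computes $y^{(t)}=F(g_1^{(t)},\dots,g_n^{(t)})$ and broadcasts $x^{(t+1)}=x^{(t)}-\gamma y^{(t)}$.
> 2. Each honest worker draws $s_i^{(t+1)}=\nabla f_i(x^{(t+1)},\xi_i^{(t+1)})$.
> 3. It sets $v_i^{(t+1)}=(1-\eta)v_i^{(t)}+\eta s_i^{(t+1)}$ and $u_i^{(t+1)}=(1-\eta)u_i^{(t)}+\eta v_i^{(t+1)}$.
> 4. It sends $c_i^{(t+1)}=\mathcal C(u_i^{(t+1)}-g_i^{(t)})$.
> 5. The workers and the server set $g_i^{(t+1)}=g_i^{(t)}+c_i^{(t+1)}$.
>
> **Return:** $\hat x^{(T)}$, drawn uniformly from $x^{(0)},\dots,x^{(T-1)}$.

The starting point enters the bounds through

$$
\delta_0=f(x^{(0)})-f^*,\qquad \sigma_0^2=\frac1G\sum_{i\in\mathcal G}\mathbb E\|s_i^{(0)}-\nabla f_i(x^{(0)})\|^2\le\frac{\sigma^2}{b}.
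$$

## 3 Byzantine-Robust Learning with Double Momentum

### 3.1 Byz-DM21 as a Moving Average

An *array* is a family $z=(z_i^{(t)})$ of random vectors indexed by $i\in\mathcal G$ and $0\le t<T$. Its *trajectory norm* is

$$
\|z\|_T=\Big(\frac1{TG}\sum_{t=0}^{T-1}\sum_{i\in\mathcal G}\mathbb E\|z_i^{(t)}\|^2\Big)^{1/2}.
$$

We write $\bar z$ for the average over honest workers. A sequence with no worker index, such as $\bar z$, $x$ or $y$, is treated as an array that is constant in $i$.

Split the stochastic gradients as $s=h+w$, where $h_i^{(t)}=\nabla f_i(x^{(t)})$ and $w$ is the noise. The quantity to be bounded is $\mathbb E\|\nabla f(\hat x^{(T)})\|^2=\|\bar h\|_T^2$.

Define the delay $S$ and the increment $\Delta$ by

$$
(Sz)^{(t)}=z^{(\max\{t-1,\,0\})},\qquad \Delta=I-S .
$$

With $\beta=1-\eta$, the momentum updates and their initialization read $v=\beta Sv+\eta s$ and $u=\beta Su+\eta v$. The powers of $S$ are eventually constant, so $(I-\beta S)^{-1}=\sum_{r\ge0}\beta^rS^r$, with the convention $0^0=1$. Hence

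$$
u=Ph+Pw,\qquad P=\sum_{r\ge0}p_rS^r,\qquad p_r=\eta^2(r+1)\beta^r. \tag{1}
$$

The first momentum $v$ plays no further part in the proof. What remains is to see how far $u$ is from $h$, and how fast $u$ moves, since the compressed vectors $g$ have to follow it.

### 3.2 Convergence of Byz-DM21 for General Non-Convex Problems

The proofs for this section are in Appendix C.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, let $\eta\in(0,1]$, and suppose that*

$$
\gamma\Lambda\le\frac14,\qquad\text{where}\quad \Lambda=\frac{L+\sqrt\kappa\,\widetilde L}{\eta}+\frac{(1+\sqrt\kappa)\widetilde L}{\alpha}. \tag{2}
$$

*Then the output of Algorithm 1 satisfies*

$$
\mathbb E\|\nabla f(\hat x^{(T)})\|^2\le\frac{2\delta_0}{\gamma T}+16\Big(\frac1G+\kappa+\frac{8(1+\kappa)\eta^2}{\alpha^2}\Big)\Big(\eta\sigma^2+\frac{\sigma_0^2}{\eta T}\Big)+8\kappa\zeta^2. \tag{3}
$$

The original theorem follows by comparing coefficients.

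**Corollary 3.2 (Theorem 3.1 of Li et al., 2026).** *Let Assumptions 2.1–2.3 hold, let $\eta\in(0,1]$, and suppose that*

$$
\gamma\le\min\Bigg\{\frac{\alpha}{4\widetilde L\sqrt{234(8\kappa+1)}},\ \frac{\eta}{4\sqrt{(56\kappa+6)\widetilde L^2+L^2}}\Bigg\}. \tag{4}
$$

*Then*

$$
\begin{aligned}
\mathbb E\|\nabla f(\hat x^{(T)})\|^2\le{}&\frac{\Phi^{(0)}}{\gamma T}+32\kappa\zeta^2\\
&+\Big(\frac{48(\eta^5+7\eta^3)(8\kappa+1)}{\alpha^2}+4\eta(64\kappa+7)+\frac{4\eta}G+\frac{8(8\kappa+1)\eta^4}{\alpha}\Big)\sigma^2,
\end{aligned}\tag{5}
$$

*where*

$$
\Phi^{(0)}=2\delta_0+\frac{4\gamma}{\eta}\,\mathbb E\|\bar w^{(0)}\|^2+\frac\gamma\eta\Big(\frac{48(8\kappa+1)(\eta^4+6\eta^2)}{\alpha^2}+8(28\kappa+3)\Big)\sigma_0^2 .
$$

*Moreover, put $\widehat L=8\sqrt{(56\kappa+6)\widetilde L^2+L^2}$ and $K=(\kappa+1)\sigma^2$, and let $(k,c)$ range over the five pairs*

$$
(5,K/\alpha^2),\quad(3,K/\alpha^2),\quad(1,K),\quad(1,\sigma^2/G),\quad(4,K/\alpha).
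$$

*If $\eta=\mathcal O\big(\min_{(k,c)}(\widehat L\delta_0/(cT))^{1/(k+1)}\big)$, then*

$$
\mathbb E\|\nabla f(\hat x^{(T)})\|^2=\mathcal O\Bigg(\frac{\Phi^{(0)}}{\gamma T}+\kappa\zeta^2+\sum_{(k,c)}\Big(\frac{c^{1/k}\widehat L\delta_0}{T}\Big)^{k/(k+1)}\Bigg). \tag{6}
$$

**Remark 3.3.** In the printed statement of Li et al. (2026), $\Phi^{(0)}$ begins with $\delta_0$ and carries no expectations. Their proof (Appendix F.2) arrives at $2\delta_0$ with expectations, which is the form given above. The factor does not affect (6), and (5) is false without it.

To see this, take one worker with exact gradients, $\kappa=0$, $\alpha=\eta=1$, $f(x)=x^2/2$ and $x^{(0)}=1$. The method is then gradient descent. As $T\to\infty$,

$$
\gamma T\,\mathbb E\|\nabla f(\hat x^{(T)})\|^2=\gamma\sum_{t<T}(1-\gamma)^{2t}\longrightarrow\frac1{2-\gamma}>\delta_0,
$$

while $\sigma$ may be taken arbitrarily small.

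Tuning the parameters in (3) gives the iteration complexity.

**Corollary 3.4.** *Let Assumptions 2.1–2.3 hold. For $\varepsilon>0$, put $\nu=(1/G+\kappa)\sigma^2$ and choose*

$$
\eta=\min\Big\{1,\ \frac{\varepsilon^2}{\nu},\ \Big(\frac{\alpha^2\varepsilon^2}{(1+\kappa)\sigma^2}\Big)^{1/3}\Big\},\qquad \gamma=\frac1{4\Lambda},\qquad T\ge\frac{\Lambda\delta_0}{\varepsilon^2}+\frac1{b\eta^2},
$$

*with $\eta=1$ if $\sigma=0$. Then $\mathbb E\|\nabla f(\hat x^{(T)})\|^2\le296\,\varepsilon^2+8\kappa\zeta^2$.*

**Remark 3.5.** For $\sigma>0$ and $\varepsilon\to0$, the required number of rounds has leading term $\nu\big((L+\sqrt\kappa\widetilde L)\delta_0+\nu/b\big)\varepsilon^{-4}$. It is therefore $\mathcal O(\varepsilon^{-4})$ even for $b=1$, and for $\kappa=0$ it shows a linear speedup in $G$. Li et al. (2026, Remark 3.2) state this speedup, but it does not follow from (5), which retains the term $28\eta\sigma^2$ when $\kappa=0$.

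## 4 The Variance-Reduced Variant

The method Byz-VR-DM21 of Li et al. (2026) replaces the first momentum update by

$$
v_i^{(t+1)}=\nabla f_i(x^{(t+1)},\xi_i^{(t+1)})+(1-\eta)\big(v_i^{(t)}-\nabla f_i(x^{(t)},\xi_i^{(t+1)})\big).
$$

Their Theorem 4.1 asserts a bound of the form (5) for step sizes of order $\sqrt\eta$. However, the second momentum still lags by about $1/\eta$ rounds. In their Appendix G.2 this appears as a term of order $\gamma^2\widetilde L^2/\eta^2$, which such step sizes do not control.

Take one worker with exact gradients, $\kappa=0$, $\alpha=1$, $f(x)=x^2/2$ and $x^{(0)}=1$. On letting $\sigma\to0$, that theorem asserts that $\gamma\sum_{t<T}(x^{(t)})^2\le\delta_0$ whenever $\gamma\le\min\{1/80,\sqrt\eta/20\}$. The next statement, proved in Appendix D, shows that no constant factor repairs this.

**Proposition 4.1.** *In this example, let $\eta=1/(4m)$ and $\gamma=\sqrt\eta/20$ for an integer $m\ge160^2$. The iterates of Byz-VR-DM21 satisfy*

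$$
\gamma\sum_{t=0}^{m}(x^{(t)})^2\ge\frac{\sqrt m}{40\cdot160^2}.
$$

## 5 Conclusion

The convergence of Byz-DM21 follows from three properties of one sequence of averaging weights, the triangle inequality, and the usual descent estimate. This argument recovers the main theorem of Li et al. (2026) with smaller constants and a better dependence on the number of workers. We have not revisited their results under the Polyak–Łojasiewicz condition.

## A Related Work

**Error feedback with momentum.** The recursive analysis of Li et al. (2026) descends from Fatkhullin et al. (2023) and Liu et al. (2024). The former report a linear speedup for double momentum without Byzantine workers. The latter obtain a leading noise term of order $(1/G+\kappa)\eta\sigma^2$ for single momentum. Our compression step is the EF21 contraction of Richtárik et al. (2021), written in the trajectory norm. Our descent step is that of Z. Li et al. (2021). Both are rederived below.

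**Momentum as an average.** The view of momentum as a linear filter is classical. The weights $p_r$ appear in Appendix B of Li et al. (2026), where they illustrate noise reduction in one dimension but are not used to prove convergence. Cutkosky and Mehta (2020) unroll a single momentum and separate its drift from its noise by the triangle inequality, and we borrow this idea. Their steps are normalized, so the drift per round has a deterministic bound. Normalized steps have also been studied with error feedback (Sadiev et al., 2025) and with Byzantine workers (Bolatov et al., 2026). The steps of Byz-DM21 have no such bound, which is why we measure whole trajectories.

**Gains and inexact gradients.** Bounding each component in a sequence norm and then closing the loop is the small-gain method of control theory. It has been used in optimization by Nedić et al. (2017), Hu and Lessard (2017) and Han (2020). Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle, and inequality (12) below is in the same spirit.

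## B Useful Facts

All arrays in the analysis have finite norm. This follows by induction on $t$, because Assumptions 2.1 and 2.3 and Definitions 2.4 and 2.5 preserve square integrability at each step, whatever the Byzantine messages are.

**Averaging.** The map $z\mapsto\bar z$ is the orthogonal projection onto arrays that are constant in $i$. Hence, for all arrays $z$ and $z'$,

$$
\|\bar z\|_T\le\|z\|_T,\qquad \|z-\bar z\|_T\le\|z-\bar z'\|_T. \tag{7}
$$

**Delay.** Delaying an array that starts at zero only inserts zeros and discards final terms. Thus

$$
\|S^rz\|_T\le\|z\|_T\quad\text{whenever } z^{(0)}=0. \tag{8}
$$

This applies in particular to every increment $\Delta z$.

**Weights.** Put $p_{-1}=0$. The weights $p_r$ are nonnegative, sum to one, and satisfy

$$
\sum_{r\ge0}(r+1)p_r\le\frac2\eta,\qquad \sum_{r\ge0}p_r^2\le\eta,\qquad \sum_{r\ge0}(p_r-p_{r-1})^2\le2\eta^3. \tag{9}
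$$

Indeed, $p$ is the convolution of the geometric distribution $q_r=\eta\beta^r$ with itself. It is therefore a probability distribution with mean $2\beta/\eta=2/\eta-2$, which gives the first bound. Both $p$ and $q$ are at most $\eta$ and sum to one, so each has sum of squares at most $\eta$. Finally, $p_r-p_{r-1}=\eta(q_r-p_{r-1})$, whose square is at most $\eta^2(q_r^2+p_{r-1}^2)$.

The third bound is where the second momentum helps. The weights $q_r$ of a single momentum jump by $\eta$ at $r=0$, so the corresponding sum is at least $\eta^2$.

## C Missing Proofs for Byz-DM21

### C.1 Supporting Lemmas

**Lemma C.1 (Lag of the average).** *For every array $z$,*

$$
\|Pz-z\|_T\le\frac2\eta\|\Delta z\|_T,\qquad \|\Delta Pz\|_T\le\|\Delta z\|_T .
$$

*Proof.* We have $z-Pz=\sum_rp_r\sum_{j=0}^{r-1}S^j\Delta z$ and $\Delta Pz=\sum_rp_rS^r\Delta z$. Apply the triangle inequality and (8), then use $\sum_r rp_r\le2/\eta$ and $\sum_rp_r=1$. ∎

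**Lemma C.2 (Noise of the average).** *Let Assumption 2.3 hold, and put $N=\sqrt{2\eta\sigma^2+2\sigma_0^2/(\eta T)}$. Then*

$$
\|Pw\|_T\le N,\qquad \|\Delta Pw\|_T\le\eta N,\qquad \|P\bar w\|_T\le N/\sqrt G .
$$

*Proof.* Let $\tau_t=\sum_{r\ge t}p_r\le1$. By (9), $\sum_t\tau_t^2\le\sum_t\tau_t\le\sum_r(r+1)p_r\le2/\eta$. The definition of $P$ gives

$$
(Pw)^{(t)}=\sum_{r=0}^{t-1}p_rw^{(t-r)}+\tau_tw^{(0)},\qquad
(\Delta Pw)^{(t)}=\sum_{r=0}^{t-1}(p_r-p_{r-1})w^{(t-r)}-p_{t-1}w^{(0)}.
$$

Given the past, the noises of one round are centered and independent. The vectors $w_i^{(t)}$ are therefore orthogonal in $L^2$ for distinct pairs $(i,t)$. Pythagoras' theorem and (9) yield

$$
\|Pw\|_T^2\le\eta\sigma^2+\frac{2\sigma_0^2}{\eta T},\qquad
\|\Delta Pw\|_T^2\le2\eta^3\sigma^2+\frac{\eta\sigma_0^2}{T},\qquad
\|P\bar w\|_T^2=\frac{\|Pw\|_T^2}{G}.\qquad ∎
$$

### C.2 Proof of Theorem 3.1

*Momentum.* The server update gives $\|\Delta x\|_T\le\gamma\|y\|_T$. By smoothness, $\|\Delta h\|_T\le\gamma\widetilde L\|y\|_T$ and $\|\Delta\bar h\|_T\le\gamma L\|y\|_T$. Applying the two lemmas to $u=Ph+Pw$ and $\bar u=P\bar h+P\bar w$, we obtain

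$$
\begin{aligned}
\|\bar u-\bar h\|_T&\le\frac{2\gamma L}{\eta}\|y\|_T+\frac N{\sqrt G},\\
\|u-h\|_T&\le\frac{2\gamma\widetilde L}{\eta}\|y\|_T+N,\\
\|\Delta u\|_T&\le\gamma\widetilde L\|y\|_T+\eta N .
\end{aligned}\tag{10}
$$

The two parts of $u$ are combined by the triangle inequality, so the dependence of $h$ on past noise is harmless.

*Compression.* Let $e=g-u$, so that $e^{(0)}=0$. The input to the compressor is $u-Sg=\Delta u-Se$, and $e$ is its output minus its input. Definition 2.5 and (8) give

$$
\|e\|_T\le\sqrt{1-\alpha}\,\|\Delta u-Se\|_T\le\|\Delta u\|_T+\Big(1-\frac\alpha2\Big)\|e\|_T,
\qquad\text{so}\qquad \|e\|_T\le\frac2\alpha\|\Delta u\|_T. \tag{11}
$$

*Aggregation.* Definition 2.4, (7) and Assumption 2.2 give

$$
\begin{aligned}
\|y-\bar h\|_T&\le\|\bar g-\bar h\|_T+\sqrt\kappa\,\|g-\bar h\|_T\\
&\le\|\bar u-\bar h\|_T+\sqrt\kappa\,\|u-h\|_T+(1+\sqrt\kappa)\|e\|_T+\sqrt\kappa\,\zeta .
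\end{aligned}
$$

Inserting (10) and (11), we get

$$
\|y-\bar h\|_T\le2\gamma\Lambda\|y\|_T+R,\qquad
R=\frac N{\sqrt G}+\sqrt\kappa\,N+\frac{2(1+\sqrt\kappa)\eta}{\alpha}N+\sqrt\kappa\,\zeta. \tag{12}
$$

*Descent.* By smoothness,

$$
\begin{aligned}
f(x^{(t+1)})-f(x^{(t)})&\le-\gamma\langle\bar h^{(t)},y^{(t)}\rangle+\frac{L\gamma^2}2\|y^{(t)}\|^2\\
&=\frac\gamma2\Big(\|y^{(t)}-\bar h^{(t)}\|^2-\|\bar h^{(t)}\|^2-(1-\gamma L)\|y^{(t)}\|^2\Big).
\end{aligned}
$$

Sum over $t<T$ and take expectations. Since $\gamma L\le\gamma\Lambda\le1/4$, inequality (12) gives

$$
\|\bar h\|_T^2+\frac34\|y\|_T^2\le\frac{2\delta_0}{\gamma T}+\|y-\bar h\|_T^2\le\frac{2\delta_0}{\gamma T}+\frac12\|y\|_T^2+2R^2 .
$$

Thus $\|\bar h\|_T^2\le2\delta_0/(\gamma T)+2R^2$. As $R$ is a sum of four terms and $(1+\sqrt\kappa)^2\le2(1+\kappa)$,

$$
2R^2\le8N^2\Big(\frac1G+\kappa+\frac{8(1+\kappa)\eta^2}{\alpha^2}\Big)+8\kappa\zeta^2 .
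$$

This is (3). ∎

### C.3 Proofs of the Corollaries

*Proof of Corollary 3.2.* The gradient $\nabla f$ is also $\widetilde L$-Lipschitz, so we may apply Theorem 3.1 with $\widetilde L$ in place of $L$. Using $1+\sqrt\kappa\le\sqrt{2(1+\kappa)}$ and (4),

$$
\gamma\Lambda=(1+\sqrt\kappa)\gamma\widetilde L\Big(\frac1\eta+\frac1\alpha\Big)\le\frac{\sqrt2}4\Big(\frac1{\sqrt6}+\frac1{\sqrt{234}}\Big)<\frac14 .
$$

Hence (3) holds. In (5), both $\eta\sigma^2$ and $\sigma_0^2/(\eta T)$ have a coefficient of at least

$$
24+224\kappa+\frac{288(8\kappa+1)\eta^2}{\alpha^2}.
$$

This exceeds their coefficient $16/G+16\kappa+128(1+\kappa)\eta^2/\alpha^2$ in (3), which proves (5).

The $\sigma^2$ term of (5) is $\mathcal O\big(\sum_{(k,c)}c\eta^k\big)$. The condition on $\eta$ makes each $c\eta^k$ at most a constant multiple of $(c^{1/k}\widehat L\delta_0/T)^{k/(k+1)}$, which proves (6). ∎

*Proof of Corollary 3.4.* The first term of (3) equals $8\Lambda\delta_0/T\le8\varepsilon^2$. Since $T\ge1/(b\eta^2)$, we have $\sigma_0^2/(\eta T)\le\eta\sigma^2$. The second term of (3) is therefore at most $32\big(\eta\nu+8(1+\kappa)\eta^3\sigma^2/\alpha^2\big)\le288\varepsilon^2$. ∎

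## D Proof of Proposition 4.1

Put $Q=\gamma\sum_{t=0}^m(x^{(t)})^2$, and note that $\gamma=1/(40\sqrt m)$. If $Q>\sqrt m/40$ there is nothing to prove, so assume $Q\le\sqrt m/40$.

With exact gradients and no compression, $v^{(t)}=x^{(t)}$ and $y^{(t)}=u^{(t)}$. For $t\le m$, the inequalities of Bernoulli and Cauchy–Schwarz give

$$
u^{(t)}=\beta^t+\eta\sum_{r=1}^t\beta^{t-r}x^{(r)}\ge\frac34-\eta\sqrt{\frac{mQ}{\gamma}}\ge\frac12 .
$$

Hence $x^{(m)}\le1-\gamma m/2=1-\sqrt m/80\le-\sqrt m/160$. It follows that $Q\ge\gamma(x^{(m)})^2\ge\sqrt m/(40\cdot160^2)$. ∎
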